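# Fenchel Cuts for Knapsack Polyhedra with Small Coefficients Can Require Exponentially Many Simplex Pivots under Every Pivot Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

Boyd generates Fenchel cuts for 0/1 knapsack polyhedra by applying the primal simplex algorithm to a linear program whose exponentially many constraints are handled by dynamic programming. It is shown that no pivot rule makes this algorithm pseudopolynomial. For every $k\ge3$ we construct a knapsack constraint whose coefficients and number of variables are polynomial in $k$, together with a point of polynomial encoding length to be separated. On the unit cube domain, started from the all-ones vector, the algorithm needs at least $2^k$ nondegenerate pivots to reach an optimal cut. From a worst-case starting facet, exponentially many pivots can be needed even to come within a polynomial factor of the optimum. The proofs rest on a universality theorem: every rational polytope is affinely isomorphic to a face of the polar of a knapsack polyhedron whose coefficients are polynomially bounded in the encoding length of the polytope's inequalities.

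## 1 Introduction

In 1990 Boyd [6] determined how much single-row knapsack cuts can accomplish on all but one of seven integer programs from the test set of Crowder, Johnson, and Padberg [8]. He did so by solving the knapsack separation problem exactly, with no reference to a known class of inequalities, and he called the resulting cutting planes Fenchel cuts. Exact knapsack separation has since become an established computational tool [1, 13].

Boyd's algorithm is the primal simplex algorithm applied to a polyhedron of valid inequalities, with step lengths supplied by dynamic programming. It is meant for knapsack constraints with small coefficients. For these the separation problem can be solved in polynomial time, since it can be written as a linear program of pseudopolynomial size [7]. Boyd established finite termination, identified degeneracy as a significant obstacle, and asked for combinatorial methods of choosing ascent directions or of solving the separation problem outright. The natural theoretical question is whether a sufficiently good choice of pivots makes the algorithm pseudopolynomial.

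In this paper we show that it does not. There are knapsack constraints with polynomially bounded coefficients on which the algorithm, with Boyd's unit cube domain and all-ones starting vector, meets exponentially many consecutive extreme points that each have exactly one ascending edge. Neither the pivot rule nor the treatment of degeneracy can shorten such a path. We also show that, for a suitable point to be separated and from a suitable start, the algorithm reproduces the nondegenerate steps of the simplex algorithm on any given rational polytope. Exact separation for small knapsack constraints thus contains general linear programming.

Exponential lower bounds for particular pivot rules go back to Klee and Minty [14]. For explicitly listed constraints, however, Kalai [12] showed that an ascending path of quasipolynomial length always exists. Bach, Disser, Huiberts, and Mosis [2] obtained an exponential bound for all rules of the active-set method, but with a nonlinear convex objective. Black [5] recently constructed lattice polytopes in $[0,3]^{6d}$ on which ascending paths must have length $2^d-1$, in contrast to Naddef's linear bound on the diameter of 0/1 polytopes [15]. The paths considered here run among the facets of a 0/1 polytope rather than among its extreme points. Boyd's linear program has exponentially many constraints, so our results do not decide whether the simplex algorithm has a polynomial rule for explicitly listed constraints.

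For implicit linear programs in general, a long path is easily obtained from a polygon with exponentially many sides, such as that of Ben-Tal and Nemirovski [4]. This device is unavailable here. By the three-parameter shortest path bound of Gajjar and Radhakrishnan [10, Theorem 3], every two-dimensional face of Boyd's polyhedron has only quasipolynomially many sides when the coefficients are small. The usual way of embedding a polytope in a knapsack polyhedron [16] is also unavailable, since it uses exponentially large coefficients. The closest precedent for our embedding is the universality theorem of De Loera and Onn [9] for transportation polytopes.

Section 2 recalls the algorithm. Section 3 constructs a polytope with a long forced path, Section 4 proves the universality theorem, and Section 5 combines the two.

## 2 Fenchel Cuts and the Ascent Algorithm

Let $a_1,\dots,a_n\le b$ be positive integers, let $F=\{x\in\{0,1\}^n: ax\le b\}$, and let $P_F$ be the convex hull of $F$. We refer to the indices as *items*, call $a_j$ the *weight* of item $j$, and identify members of $F$ with sets of items. For a vector $\lambda$ and a set $S$ we write $\lambda(S)=\sum_{j\in S}\lambda_j$.

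Given a point $\hat x$, define
$$f(\lambda)=\max\{\lambda x:x\in F\},\qquad v(\lambda)=\lambda\hat x-f(\lambda).$$
When $v(\lambda)>0$, the inequality $\lambda x\le f(\lambda)$ is a Fenchel cut. Boyd maximizes $v$ on the domain
$$\Lambda=\Big\{\lambda:\ 0\le\lambda\le1,\ \textstyle\sum_j\lambda_j\le\beta\Big\}.$$
His computations use $\beta=0.5$ and $\beta=n+1$. In the second case $\Lambda$ is the unit cube and the starting point is $\lambda=(1,\dots,1)$.

After a linear change of the last variable, the linear program solved in [6] is
$$\text{(G)}\qquad \max\ \lambda\hat x-\lambda_0\quad\text{s.t.}\quad \lambda x\le\lambda_0\ \ (x\in F),\qquad\lambda\in\Lambda .$$
Its feasible region does not depend on $\hat x$. Every extreme point has $\lambda_0=f(\lambda)$ and may therefore be named by $\lambda$.

By the *ascent algorithm* we mean the primal simplex algorithm applied to (G), as in Section 5 of [6], with an arbitrary pivot rule. A degenerate pivot leaves $\lambda$ unchanged. A nondegenerate pivot traverses an *ascending* edge, meaning one along which the objective strictly increases. A sequence of extreme points is a *forced path* if each but the last has exactly one ascending edge and this edge leads to the next.

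**Observation 1** *If the ascent algorithm starts at the beginning of a forced path, it cannot reach an optimal solution without traversing the entire path.*

We repeatedly use a standard fact [17, Theorem 10.2]. If each inequality defining a polyhedron has polynomial encoding length, then so do its extreme points and suitably scaled edge directions, regardless of the number of inequalities. In particular, every number required below to be sufficiently small or large can be chosen with polynomial encoding length.

The first theorem shows that $\hat x$ can be used to confine the algorithm to a face. Call a list $\mathcal E$ of members of $F$ *admissible* if every item belongs to some but not all of them and at least one has weight less than $b$. Let $\Phi(\mathcal E)$ be the face of the feasible region of (G) on which $\lambda x=\lambda_0$ for all $x\in\mathcal E$.

**Theorem 1** *Given an admissible list $\mathcal E$, a rational vector $d$, and a rational $\beta>0$, one can compute in polynomial time a number $\eta>0$ and a point $\hat x\in(0,1)^n$ with $a\hat x<b$ such that the objective of (G) equals $\eta\,d\lambda$ on $\Phi(\mathcal E)$ and is negative at every extreme point outside $\Phi(\mathcal E)$. Consequently, at an extreme point of $\Phi(\mathcal E)$ with $d\lambda\ge0$, the ascending edges are exactly the edges of $\Phi(\mathcal E)$ along which $d\lambda$ increases.*

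**Proof.** Let $x^0$ be the average of the members of $\mathcal E$. Then $x^0\in(0,1)^n$ and $ax^0<b$. The function $\lambda_0-\lambda x^0$ is nonnegative on the feasible region and vanishes exactly on $\Phi(\mathcal E)$. At extreme points outside this face it is therefore at least some $\zeta>0$ of polynomial encoding length.

Put $\hat x=x^0+\eta d$, with $\eta$ so small that $\eta\|d\|_1<\zeta$, $\hat x\in(0,1)^n$, and $a\hat x<b$. The objective is $\eta\,d\lambda-(\lambda_0-\lambda x^0)$, which proves the first assertion. The second follows because an unbounded edge changes only $\lambda_0$ and is not ascending. $\square$

## 3 A Polytope with a Long Forced Path

A *selection constraint* consists of a list of rational affine functions and a positive integer $m$ not exceeding the length of the list. It requires that the sum of the $m$ smallest of these functions be nonnegative. Equivalently, every sum of $m$ entries of the list must be nonnegative, and we call these sums the *pieces* of the constraint. An ordinary inequality is a selection constraint with one entry.

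A *selection polytope* is a nonempty bounded set defined by finitely many selection constraints. Its encoding length is that of the lists and the integers $m$, although it may have exponentially many pieces.

**Theorem 2** *Let $k\ge2$ and $T=2^k-1$. One can construct in time polynomial in $k$ a selection polytope $Q_k\subseteq\mathbb R^{2k+1}$, with a coordinate $\tau$ satisfying $0\le\tau\le T$, that has extreme points $w^1,\dots,w^T$ with $\tau(w^s)=s$ and the following property. For $1\le s<T$ the points $w^s$ and $w^{s+1}$ are adjacent, and $\tau$ strictly decreases along every other edge leaving $w^s$.*

The points $w^s$ will be the states of a binary counter, computed by a chain of absolute values in the spirit of [4]. The selection constraints will read the counter and present a different cone of active constraints at each step. Each cone is slightly narrower than its predecessor, which is what removes all other ascending edges.

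**The counter**

The coordinates are $\tau$ and two numbers $u_j^+,u_j^-$ for each *level* $j=0,\dots,k-1$. Let $Y_j=2^{j+2}-2$ and define the affine functions
$$y_j=4\tau-\sum_{i>j}2^i(u_i^+-u_i^-+2)-Y_j .$$
For $s=0,\dots,T$, define $w^s$ by setting $\tau=s$ and then $u_j^\pm=|y_j\pm1|$ for $j=k-1,\dots,0$ in turn. If $d_j(s)$ is the $j$th binary digit of $s$, then at $w^s$
$$y_j=4\,(s\bmod 2^{j+1})-Y_j,\qquad u_j^+-u_j^-+2=4d_j(s).$$
This follows by downward induction. The first formula shows that $y_j\in\{\pm2,\pm6,\dots,\pm Y_j\}$ and that $y_j>0$ exactly when $d_j(s)=1$. This gives the second formula, which in turn gives the first at level $j-1$.

For $0\le t<T$, *step* $t$ has endpoints $w^t$ and $w^{t+1}$, and its *carry* is the position of the lowest zero digit of $t$. If the carry is $c$, then during the step $y_c$ goes from $-2$ to $2$, each $y_j$ with $j<c$ goes from $Y_j$ to $-Y_j$, and the digits above $c$ do not change. The point $w^s$ is an endpoint of a step with carry $c$ if and only if $|y_c|=2$ at $w^s$, and this step is then unique.

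For a fixed carry $c$, each level $j>c$ has two *states* $\sigma\in\{0,1\}$. Level $c$ has only the state $0$, and each level $j<c$ has only the state $1$. We associate two affine functions with every state:
$$
\begin{aligned}
\ell^\pm_{c,j,\sigma}&=u_j^\pm-(2\sigma-1)(y_j\pm1) &&(j>c),\\
\ell^\pm_{c,c,0}&=u_c^\pm-2\mp y_c/2,\\
\ell^\pm_{c,j,1}&=u_j^\pm-Y_j\pm y_c/2+2^k(u_c^++u_c^--4)&&(j<c).
\end{aligned}
$$
Each function at level $j$ is $u_j^\pm$ plus an affine function of $\tau$ and the coordinates at higher levels. The coefficients of these higher coordinates are at most $2^k$ in absolute value.

**Observation 2** *Every function $\ell^\pm_{c,j,\sigma}$ is nonnegative at every $w^s$. For $j>c$ it vanishes at $w^s$ exactly when $d_j(s)=\sigma$. For $j\le c$ it vanishes exactly when $w^s$ is an endpoint of a step with carry $c$.*

**Proof.** For $j>c$ this holds because $y_j\pm1$ is nonzero and has the sign of $y_j$. For $j=c$ the two values are $(|y_c|-2)/2$ and $3(|y_c|-2)/2$ in some order. For $j<c$, substitution gives zero at both endpoints of a step with carry $c$. At any other $w^s$ we have $u_c^++u_c^--4=2|y_c|-4\ge8$, while $Y_j+|y_c|/2<2^{k+1}$, so the value is positive. $\square$

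**The constraints**

Put
$$m_t=2k+T-t,\qquad \Gamma=1+2km_0,\qquad K=32k2^k\Gamma^2,$$
and let
$$h^\pm_{c,j,\sigma}=K^j\ell^\pm_{c,j,\sigma},\qquad H_{c,j,\sigma}=h^+_{c,j,\sigma}+h^-_{c,j,\sigma}.$$
The *options* for carry $c$ are the functions
$$H_{c,i,\sigma}+\big(1+2^i(1-\sigma)\big)H_{c,j,\sigma'},$$
one for each ordered pair of levels $(i,j)$, including $i=j$, each state $\sigma$ of $i$, and each state $\sigma'$ of $j$.

For every carry $c$ and every function $h=h^\pm_{c,j,\sigma}$ belonging to it, impose the constraint
$$h+(\text{sum of the }k^2\text{ smallest options for carry }c)\ge0. \tag{1}$$
Adding $h/k^2$ to each option shows that this is a selection constraint. Let $Q_k$ be defined by the constraints (1) and the bounds $0\le\tau\le T$ and $0\le u_j^\pm\le2^{k+1}$. Its encoding length is polynomial in $k$.

**Proof of Theorem 2.** By Observation 2, every $w^s$ lies in $Q_k$. The bounds on $u$ are never active at these points. We first determine which pieces of (1) are active.

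A piece vanishes at $w^s$ only if all of its terms vanish. At most one state of each level has vanishing functions, so at most one option vanishes for each pair $(i,j)$. A vanishing piece must therefore use one option for every pair. The pair $(c,c)$ forces $w^s$ to be an endpoint of a step $t$ with carry $c$, and the vanishing state of each level $j$ is then $d_j(t)$. Since $\sum_i2^i(1-d_i(t))=T-t$, the $k^2$ vanishing options add up to
$$m_t\sum_jH_{c,j,d_j(t)}.$$

Let $h^t$ be the vector of the $2k$ functions $h^\pm_{c,j,d_j(t)}$, let $J$ be the $2k\times2k$ matrix of ones, and put
$$g^t=(I+m_tJ)h^t .$$
We have shown that the components of $g^t$ are pieces that vanish at $w^t$ and $w^{t+1}$ and are positive at every other $w^s$. Moreover, for $1\le s<T$ the only constraints active at $w^s$ are $g^{s-1}\ge0$ and $g^s\ge0$.

Next we compare these two systems. In the scaled coordinates $K^ju_j^\pm$, the coefficient matrix of $h^t$ is $I+E_t$, where
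$$\|E_t\|\le 2k2^k/K=1/(16\Gamma^2)$$
in the maximum row sum norm. The corresponding matrix of $g^t$ is $G_t=(I+m_tJ)(I+E_t)$, which is nonsingular. Using $m_{s-1}=m_s+1$ and $(I+mJ)^{-1}=I-mJ/(1+2km)$, we obtain
$$G_{s-1}G_s^{-1}=I+\frac{J}{1+2km_s}+(I+m_{s-1}J)(E_{s-1}-E_s)(I+E_s)^{-1}(I+m_sJ)^{-1}.$$
Every entry of the second term is at least $1/\Gamma$. The norm of the third term is at most $\Gamma\cdot\frac{1}{8\Gamma^2}\cdot2\cdot2=\frac1{2\Gamma}$. Hence every entry of $N_s=G_{s-1}G_s^{-1}$ is positive.

The function $g^{s-1}-N_sg^s$ depends only on $\tau$ and vanishes at $w^s$. Thus
$$g^{s-1}=N_sg^s+(\tau-s)p,\qquad\text{where } p=g^{s-1}(w^{s+1})>0 .$$
In the coordinates $z=g^s$ and $\theta=\tau-s$, the cone of feasible directions at $w^s$ is therefore
$$\{(z,\theta):\ z\ge0,\ N_sz+\theta p\ge0\}.$$
This cone is pointed, and $(0,1)$ spans an extreme ray directed toward $w^{s+1}$. If $(z,\theta)$ is in the cone with $z\ne0$ and $\theta\ge0$, then $N_sz+\theta p>0$. The value of $\theta$ can then be perturbed in both directions, so $(z,\theta)$ is not extreme. All other extreme rays consequently have $\theta<0$.

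It follows that $w^1,\dots,w^{T-1}$ are extreme points. So is $w^T$, which is determined by $g^{T-1}=0$ and $\tau=T$. The edge from $w^s$ toward $w^{s+1}$ therefore ends at $w^{s+1}$. $\square$

## 4 Universality of Knapsack Polyhedra

We now show that every selection polytope, and in particular every rational polytope, occurs among the valid inequalities of a small knapsack constraint.

**Theorem 3** *Given a selection polytope $Q$, one can construct in polynomial time a knapsack constraint $ax\le b$, an admissible list $\mathcal E$, and an injective rational affine map $\phi$ with the following properties.*

*(i) The numbers $n$ and $b$ are bounded by a polynomial in the encoding length of $Q$.*

*(ii) The inequalities valid for $P_F$ that are satisfied at equality by every member of $\mathcal E$ are exactly*
$$t\,\phi(w)\,x\le t\,(b-1),\qquad t\ge0,\ w\in Q .$$

*(iii) On $Q$ we have $0<\phi_j\le a_j$ for all $j$, and both $\max_j\phi_j$ and $\sum_j\phi_j$ are constant. Every rational affine function of $w$ is a rational linear function of $\phi(w)$.*

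Taking $t=1/(b-1)$ exhibits $Q$ as a face of the polar $\{\lambda:\lambda x\le1\text{ for all }x\in F\}$.

The proof uses a normalized form of selection constraints. A *pool* is a list of rational affine functions with values in $[0,1/3]$ on $Q$, together with a positive integer $m$. Its *sums* are the sums of $m$ entries of the list.

Each selection constraint can be restated as the requirement that all sums of some pool be at least $1/3$. If $m\ge2$, replace each entry $e$ by $1/(3m)+\rho e$ for a small $\rho>0$. If $m=1$, first treat each entry $e$ separately as the list $(e,e)$ with $m=2$. We call the resulting pools the *defining* pools of $Q$.

The construction also accepts any number of *extra* pools, whose encoding length is then counted in (i). They have no effect on (ii) and will be needed only in Section 5.

**Proof of Theorem 3.** The proof has five steps.

**Step 1: Equations with at most three terms**

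We remove large coefficients by repeated doubling, as in [9]. Translate $Q$ into the nonnegative orthant, and regard affine functions as linear forms in the coordinates $w_i$ and the constant $w_0=1/3$. Choose a positive integer $D$ such that $De$ has integer coefficients for every entry $e$ of every pool. Write $De=e^+-e^-$, where $e^+$ and $e^-$ are nonzero forms with nonnegative integer coefficients. Let $D'=2^rD$ for a large integer $r$.

Introduce variables for $w_0/D'$ and for each $w_i/D'$. Further variables are defined by equations of the forms $\xi_l=\xi_i$ and $\xi_l=\xi_i+\xi_j$ with $i\ne j$. A variable is doubled by copying it and then adding the copy.

By doubling and adding, form $D'\cdot(w_0/D')$ and require this variable to equal $1/3$. For each entry $e$, form $e^+/D'$ and $e^-/D'$ in the same way. Define a new variable $\xi$ by $e^+/D'=\xi+e^-/D'$, so that $\xi=e/2^r$, and double it $r$ times. Each entry of each pool now has its own variable, equal to that entry. If $r$ is large enough, all variables lie in $[0,1/3]$ for $w\in Q$.

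Finally, give each variable $\xi_l$ a complement $\bar\xi_l$ with $\xi_l+\bar\xi_l=1/3$. Rewrite $\xi_l=\xi_i+\xi_j$ as $\bar\xi_l+\xi_i+\xi_j=1/3$, and rewrite $\xi_l=\xi_i$ similarly. Numbering all the variables $1,\dots,q$, we obtain a system
$$
\begin{aligned}
\xi(S)&=1/3 &&\text{for } S\in\mathcal T,\\
\xi(S)&\ge1/3 &&\text{for each set } S \text{ of } m \text{ variables of a defining pool,}
\end{aligned}\tag{2}
$$
where $m$ is the integer of the pool concerned. The sets in $\mathcal T$ have at most three elements and cover all the variables. The solution set of (2) is $\{\xi(w):w\in Q\}$ for an injective affine map $\xi(w)$. On this set $0\le\xi_j\le1/3$, and $\sum_j\xi_j$ is constant.

**Step 2: Recognizing the sets in (2) by one sum**

Number the pools from 1. Let $p_j$ be the number of the pool containing variable $j$, or 0 if there is none. Put $B=q^4+1$ and
$$\kappa_j=2\,(1+jB+j^2B^2+j^3B^3+p_jB^4+p_j^2B^5).$$
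For any set $S$ of variables we have $\kappa(S)<2B^6$, and the base $B$ digits of $\kappa(S)/2$ are the sums over $S$ of $1,j,j^2,j^3,p_j,p_j^2$.

A set with at most three elements is determined by its size and its first three power sums. Hence $\kappa(S)=\kappa(S')$ with $S'\in\mathcal T$ implies $S=S'$.

For pool number $p$ with integer $m$, let $Z_p$ be the set of even integers in $[0,2B^6)$ whose halves have the digits $m$, $mp$, $mp^2$ in positions 0, 4, 5. If $\kappa(S)\in Z_p$, then $|S|=m$ and $\sum_{j\in S}(p_j-p)^2=0$. Thus $\kappa(S)\in Z_p$ exactly when $S$ consists of $m$ variables of pool $p$. This use of convexity is due to Behrend [3].

Let $Z$ consist of the numbers $\kappa(S)$ for $S\in\mathcal T$, the members of $Z_p$ for defining pools, and the members of $Z_p-1$ for extra pools. The last kind are the only odd members of $Z$. Consequently, $\kappa(S)\in Z$ exactly when $S$ occurs in (2).

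**Step 3: The items**

Let $M$ be the least power of two with $M\ge32B^6$. We work modulo $M$, as in Gomory's group problem [11]. Each item has a *label* $\ell\in\mathbb Z_M$, and its weight is the integer $a\in[1,M]$ with $3a\equiv\ell\pmod M$. Define
$$\mathcal A=\{4\}\ \cup\ \{-1-16z:z\in Z\}\ \cup\ \{\ell\in\mathbb Z_M:\ \ell\equiv1,5,9,11,\text{ or }13 \pmod{16}\}.$$
Modulo 16 the map $\ell\mapsto3-2\ell$ acts by $4\mapsto11\mapsto13\mapsto9\mapsto1\mapsto1$ and $15\mapsto5\mapsto9$. It therefore maps $\mathcal A$ into itself.

The items are listed in Table 1, where $L$ is the total number of variable and auxiliary items.

| Items | Number | Label | Discount $\Delta_j$ |
|---|---|---|---|
| Variable | one for each $j=1,\dots,q$ | $16\kappa_j$ | $\xi_j(w)$ |
| Auxiliary | three for each $\ell\in\mathcal A$ | $\ell$ | $1/3$ |
| Filler | $4L$ | $0$ (weight $M$) | $0$ |

Table 1: Items of the Knapsack Constraint

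Set
$$b=LM+1,\qquad\phi_j(w)=a_j-\Delta_j .$$
Properties (i) and (iii) follow immediately. In particular, the fillers have the constant coefficient $M$, which is the largest coefficient and permits affine functions of $w$ to be written linearly.

A set of variable and auxiliary items whose labels add up to 3 has weight congruent to 1 modulo $M$. It can therefore be *completed* with fillers to weight exactly $b$. The list $\mathcal E$ consists of the following sets.

- (E1) One set of $L$ fillers, and all sets obtained from it by exchanging one filler for another.
- (E2) For each $\ell\in\mathcal A$, a completion of every set of three distinct items with labels $\ell,\ell,3-2\ell$.
- (E3) For each $S\in\mathcal T$, a completion of $S$ together with an item labeled 4 and an item labeled $-1-16\kappa(S)$.

This list has polynomial size and is admissible.

**Step 4: The inequalities in (ii) are valid**

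Let $w\in Q$. Since discounts are nonnegative, a set of weight at most $b-1$ satisfies $\phi(w)x\le b-1$. For a set of weight $b$ we must show that the total discount is at least 1. This is clear if it contains three or more auxiliary items.

Suppose it contains at most two. Their labels must add up to 3 modulo 16. No label in $\mathcal A$ is congruent to 3, and the only even label is 4. There are thus exactly two auxiliary items, with labels 4 and $-1-16z$ for some $z\in Z$.

The set $S$ of variable items then satisfies $\kappa(S)\equiv z\pmod{M/16}$, and so $\kappa(S)=z$. By Step 2, $\xi(S)\ge1/3$, and the total discount is again at least 1. Equality holds for every member of $\mathcal E$ by inspection.

**Step 5: There are no others**

Let $\lambda x\le\lambda_0$ be valid and satisfied at equality on $\mathcal E$. By (E1) all fillers have the same coefficient, say $tM$, and $\lambda_0=t(b-1)$. Validity for the empty set gives $t\ge0$. Write $\lambda_j=ta_j-\Delta'_j$. Then $\Delta'$ vanishes on fillers, and a set $X$ of weight $b$ has $\Delta'(X)\ge t$, with equality if $X\in\mathcal E$.

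For $\ell\ne1$ we have $3-2\ell\ne\ell$. Varying the pair in (E2) then shows that the three items labeled $\ell$ have a common value of $\Delta'$. The same holds for label 1, as is seen by varying the third item for $\ell=1+M/2$. Denote the common value for label $\ell$ by $t/3+\nu(\ell)$. The equalities (E2) become
$$\nu(3-2\ell)=-2\nu(\ell),$$
and in particular $\nu(1)=0$.

Applying the map $\ell\mapsto3-2\ell$ a total of $i$ times gives $1+(-2)^i(\ell-1)$. Because $M$ is a power of two, this is eventually 1. Hence $\nu=0$ on all of $\mathcal A$.

It follows from (E3) that $\Delta'(S)=t/3$ for $S\in\mathcal T$. The corresponding completions for the defining pools give $\Delta'(S)\ge t/3$ for the other sets in (2). If $t>0$, the variable part of $\Delta'/t$ solves (2), so $\lambda=t\phi(w)$ for some $w\in Q$. If $t=0$, the variable part of $\Delta'$ is a recession direction of the nonempty bounded solution set of (2), so $\lambda=0$. $\square$

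The extra pools become visible when the capacity is changed. In the next observation, the *value* of a set is its total coefficient under $\phi(w)$.

**Observation 3** *Let $w\in Q$ and let $i$ be an integer with $L-1\le i\le4L$.*

*(a) The largest value of a set of weight at most $iM+4$ is $iM+4-2/3$.*

*(b) A set of weight exactly $iM+5$ is of one of two kinds. A set of the first kind has value at most $iM+5-2/3$, and this value is attained by a set with no variable items. In a set of the second kind, the variable items form a sum $\sigma$ of an extra pool, and the value is $iM+5-1/3-\sigma(w)$. Every such sum occurs.*

**Proof.** A set of weight $iM+4$ has label sum 12. No single auxiliary label is congruent to 12 modulo 16, so at least two auxiliary items are needed. The labels 1 and 11 attain the stated value, and lighter sets have value at most $iM+3$.

A set of weight $iM+5$ has label sum 15. If it contains at least two auxiliary items it is of the first kind, and the labels 4 and 11 attain the bound. Otherwise it contains exactly one, with label $-1-16z$, and its variable items $S$ satisfy $\kappa(S)\equiv z+1\pmod{M/16}$. Then $z$ is odd and $\kappa(S)=z+1$, so $S$ gives a sum of an extra pool. Conversely, each such $S$ has a matching auxiliary item.

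All the attaining sets have fewer than $L$ items other than fillers, so they can be filled to the required weight. $\square$

## 5 Lower Bounds for Knapsack Polyhedra

Theorems 1 and 3 together place an arbitrary linear program inside (G).

**Corollary 1** *Let $Q$ be a selection polytope, let $\psi$ be a rational affine function that is nonnegative on $Q$, and let $\beta>0$ be rational. One can construct in polynomial time an instance of (G), with $n$ and $b$ polynomially bounded, that has a face affinely isomorphic to $Q$ on which $v$ is a positive multiple of $\psi$. This face contains an optimal solution of (G). Its extreme points define facets of $P_F$, and their ascending edges in (G) are exactly the images of the edges of $Q$ along which $\psi$ increases.*

**Proof.** By Theorem 3, $\Phi(\mathcal E)$ is a pyramid with apex 0. Its base consists of the inequalities in (ii) with $t=\min\{1/M,\ \beta/\sum_j\phi_j\}$, a number independent of $w$. Apply Theorem 1 with $d$ chosen so that $d\phi(w)=\psi(w)$. The edges leading to the apex are not ascending. The extreme points of the base span extreme rays of the cone of valid inequalities, so they define facets of the full dimensional polytope $P_F$. $\square$

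Taking $Q=Q_k$ and $\psi=\tau$ gives the first lower bound.

**Theorem 4** *For every $k\ge2$ and every rational $\beta>0$ there is an instance of (G) with the following properties. The numbers $n$ and $b$ are polynomial in $k$. The point $\hat x\in(0,1)^n$ satisfies $a\hat x<b$, and its encoding length is polynomial in $k$ and that of $\beta$. There is a forced path $\lambda^1,\dots,\lambda^{2^k-1}$ of facet defining Fenchel cuts, ending at an optimal solution, with*
$$v(\lambda^s)=s\,v(\lambda^1)>0 .$$

Thus, after $s\le 2^k-2$ nondegenerate pivots from $\lambda^1$, the algorithm has attained exactly the fraction $(s+1)/(2^k-1)$ of the optimal value.

Theorem 4 leaves open the possibility that the algorithm avoids this path when started as in [6]. The final theorem gives instances on which it cannot do so.

**Theorem 5** *Let $\Lambda$ be the unit cube. For every $k\ge3$ there is a knapsack constraint with $n$ and $b$ polynomial in $k$, and a point $\hat x\in(0,1)^n$ of polynomial encoding length with $a\hat x<b$, such that (G) has a forced path with $2^k$ edges beginning at $\lambda=(1,\dots,1)$. From this starting point the ascent algorithm therefore needs at least $2^k$ nondegenerate pivots to reach an optimal solution, whatever the pivot rule.*

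The proof combines two copies of the construction of Section 4. The first carries the counter. The second supplies an initial edge that stops just short of the counter's constraints, after which a single ascending edge leads to $w^1$.

**Proof of Theorem 5.** We use small positive parameters $\varepsilon,\delta,\rho$, chosen in this order and with $\rho\le\delta$.

**The inner and outer constraints**

Let $\omega$ be the sum of the pieces of $Q_k$ active at $w^1$. Since $w^1$ is an extreme point, there is an integer $C$ of polynomial encoding length such that $\|w-w^1\|_\infty<C\omega(w)$ for all $w\in Q_k\setminus\{w^1\}$. Put
$$R=\{w:\ \|w-w^1\|_\infty\le C\omega(w),\ \ \delta\omega(w)\le1\}.$$
This is a pyramid with apex $w^1$, and all its other extreme points have $\delta\omega=1$. For small $\delta$, the set $Q_k\setminus\{w^1\}$ lies in its interior.

Let $g$ range over the pieces of $Q_k$, including the bounds, together with the zero function. Attach extra pools to $R$ whose sums are exactly
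$$\sigma=\tfrac16+2\delta\omega+\rho(\varepsilon\tau+g). \tag{3}$$
To do so, write each bound, and the zero function, as the sum of $k^2$ equal entries, so that all constraints have $m=k^2$. Then replace each entry $e$ by $(\frac16+2\delta\omega+\rho\varepsilon\tau)/k^2+\rho e$. Since $k^2\ge9$, these functions have values in $[0,1/3]$ on $R$ when $\rho$ is small.

Applying Theorem 3 to $R$ with these pools gives the *inner* constraint, for which we retain the symbols $a,b,M,L,\phi,\mathcal E$ for the rest of the proof. Its total weight is less than $5b$, and the constant $A=\sum_j\phi_j$ satisfies $4(b-1)\le A<5b$. Put $U=20b$ and $\gamma=1/U$.

Next apply Theorem 3 to a single point, with one extra pool having $m=1$ and the single entry $1/3-\gamma$. This gives the *outer* constraint, whose data we denote by $a',b',M',L',\phi',\mathcal E'$. The variable item of its extra pool is called *marked*.

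**The combined constraint**

Define
$$c=(L-1)M+5,\qquad c'=4L'M'+5=4b'+1,$$
$$E=U(b'+1)-1,\qquad W=Uc'+c-E .$$
Note that $W>E$. Each item of the combined constraint has weight $W$ plus an *excess*, as follows.

- Inner item $j$ has excess $a_j$.
- Outer item $j$ has excess $Ua'_j$, increased by 1 if it is marked.
- One *anchor* has excess $E-b$.
- There are $N$ *blanks* with excess 0, where $N$ is one more than the number of all other items.

The capacity is $NW+E$, which is polynomial in $k$. A feasible set has at most $N$ items. A set of $N$ items is feasible exactly when its excess is at most $E$, and a set of $N-1$ items exactly when its excess is at most $Uc'+c$.

Form a list $\mathcal E^*$ from the sets consisting of the anchor and a member of $\mathcal E$, and the sets consisting of all inner items and a member of $\mathcal E'$. Pad each to size $N$ with blanks, and also include all sets obtained by exchanging one blank for another. The list is admissible.

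**The face $\Phi(\mathcal E^*)$**

On this face all blanks have the same coefficient $\alpha$. Write $\lambda_j=\alpha+\mu_j$ and $\lambda_0=N\alpha+\mu_0$. Every feasible inner set can be combined with the anchor, and every feasible outer set with all inner items. Two applications of Theorem 3(ii) therefore give $t,y\ge0$ and $w\in R$ with
$$\mu_{\rm inner}=t\phi(w),\qquad\mu_{\rm outer}=y\phi',$$
$$\mu_0=tA+y(b'-1),\qquad\mu_{\rm anchor}=\mu_0-t(b-1).$$

Conversely, these formulas imply the constraints of (G) for all sets of $N$ items. Such a set either contains the anchor, in which case its other nonblank items are inner items with $a$-weight at most $b$, or it has outer items with $a'$-weight at most $b'$.

Let $h$ be the coefficient of the anchor. We use $h,y,t,tw$ as coordinates; they are linear functions of $\lambda$. Since $\mu_{\rm anchor}\ge tM+yM'$, the anchor has the largest coefficient. The bounds on $\lambda$ thus reduce to $h\le1$ and $\alpha\ge0$.

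A feasible set $X$ of $N-1$ items gives the constraint $\mu(X)\le h+t(b-1)$. Consider those sets that omit the anchor and whose outer items have $a'$-weight exactly $c'$, and put $V=c'-2/3$. By Observation 3(b), the best outer value is $V$ without the marked item and $V+\gamma$ with it. The capacities left for inner items are $c$ and $c-1$, respectively. Observation 3 applied to the inner items shows that these sets contribute exactly the constraints
$$Vy+t\big(\tfrac{14}3-M-\sigma\big)\le h\qquad\text{for }\sigma=\tfrac13\text{ and for each }\sigma\text{ in (3)}, \tag{4}$$
$$(V+\gamma)y+t\big(\tfrac{10}3-M\big)\le h. \tag{5}$$

Call the constraints from all other sets of fewer than $N$ items, together with $\alpha\ge0$, *minor*. They are strict at $\lambda=(1,\dots,1)$, where $\alpha=1$ and $\mu=0$. We claim that they are also strict whenever
$$\text{(5) holds at equality},\qquad y>0,\qquad t\le\gamma y. \tag{6}$$

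Under (6) we have $h+t(b-1)\ge Vy$ and $tA<y/4$. Hence $\alpha=h+t(b-1)-\mu_0>3b'y>0$. The remaining sets $X$ fall into three cases.

- If $|X|=N-1$ and $X$ omits the anchor, its outer $a'$-weight is at most $c'-1$. Then $\mu(X)\le(c'-1)y+tA<Vy$.
- If $|X|=N-1$ and $X$ contains the anchor, the other items have excess at most $U(c'-b'-1)+c+b+1<U(c'-b')$. Then $\mu(X)\le(c'-2)y+2tA<Vy$.
- If $|X|\le N-2$, the constraint is $\mu(X)\le(N-|X|)\alpha+\mu_0$. Its right side exceeds $7b'y$, while all items together have $\mu$-value at most $6(b'-1)y+2tA<6b'y$.

This proves the claim.

To simplify (4) and (5), replace the coordinate $y$ by
$$s=h-Vy-t\big(\tfrac92-M-2\delta\omega\big).$$
The two systems become
$$s+t\rho(\varepsilon\tau+g)\ge0\ \text{ for all }g,\qquad s+t\big(\tfrac16-2\delta\omega\big)\ge0, \tag{7}$$
$$s-s_0h+t(p-2\delta\omega)\ge0, \tag{8}$$
where, with $\theta=\gamma/V$,
$$s_0=\frac{\theta}{1+\theta},\qquad p=\frac{7/6-\theta(M-9/2)}{1+\theta}.$$
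Since $\theta M<1/100$, we have $1<p<7/6$.

Apply Theorem 1 with $d$ chosen so that, on the face,
$$d\lambda=2h-s-2^k\rho\varepsilon\,t .$$
This function equals 1 at $\lambda=(1,\dots,1)$. Every constraint except $h\le1$ is homogeneous, so the face is a pyramid with apex 0 and base $h=1$. An edge to the apex is not ascending while $d\lambda>0$. It therefore suffices to work in the base.

**The first two edges**

At $\lambda=(1,\dots,1)$ we have $y=t=0$. The only active constraints in the base are $y\ge0$ and those describing the cone $\{(t,tw):t\ge0,\ w\in R\}$. Increasing $y$ decreases $s$ and is ascending. Every other edge increases $t$ with $w$ at an extreme point of $R$. Such an edge increases $s$ and is not ascending.

The ascending edge ends where (5) becomes active, at $t=0$ and $s=s_0$. Here (6) holds and the constraints (7) are strict. One edge leads back. The others keep (8) active and increase $t$ with $w$ at an extreme point of $R$. Along them $d\lambda$ changes at the rate
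$$p-2\delta\omega(w)-2^k\rho\varepsilon .$$
For small $\delta$ this is positive at $w=w^1$. It is negative at every other extreme point of $R$, where $\delta\omega=1$. There is again exactly one ascending edge.

**The remaining edges**

Where $t>0$, use the coordinates $(w,r,\pi)$ given by
$$r=\frac{s}{\rho t}+\varepsilon\tau,\qquad\pi=\frac{s-s_0}{t}+p-2\delta\omega .$$
This change of coordinates is projective and so preserves edges. Its inverse is determined by $t=s_0/\Theta$, where
$$\Theta=p-\pi-2\delta\omega+\rho(r-\varepsilon\tau).$$
The first family in (7) becomes $r+g(w)\ge0$, which includes $r\ge0$, and (8) becomes $\pi\ge0$.

For $i=1,\dots,T$, let $\lambda^i$ be the point $(w,r,\pi)=(w^i,0,0)$. For small $\delta$ we have $\Theta>1/2$ at these points, and the last constraint in (7) is strict. Equality in (5) gives
$$\gamma y=t\big(\tfrac76-2\delta\omega(w^i)-\rho\varepsilon i\big)\ge t,$$
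so (6) holds and the minor constraints are strict as well.

Near $\lambda^i$ the base is consequently the product of the half line $\pi\ge0$ and the polyhedron
$$\mathcal P=\{(w,r):\ \|w-w^1\|_\infty\le C\omega(w),\ \ r+g(w)\ge0\text{ for all }g\}.$$
This polyhedron does not depend on $\varepsilon$, $\delta$, or $\rho$, and its face $r=0$ is $Q_k$. In particular, each $\lambda^i$ is an extreme point. The second edge found above contains $\lambda^1$ and therefore ends there.

In the new coordinates,
$$d\lambda=2-s_0\rho\,\frac{r+\varepsilon(2^k-\tau)}{\Theta}.$$
At $\lambda^i$ the numerator of the fraction lies between $\varepsilon$ and $2^k\varepsilon$. Increasing $\pi$ alone therefore decreases $d\lambda$.

The other edges come from $\mathcal P$. Scale their directions to integer vectors with entries at most $\Omega$ in absolute value, where $\log\Omega$ is polynomial in $k$, and fix $\varepsilon=1/(2\Omega)$. Let $i<T$. Along an edge that increases $r$, the derivative of the numerator is at least $1/2$. Along the edge toward $w^{i+1}$ it is at most $-\varepsilon$. Along every other edge it is at least $\varepsilon$, by Theorem 2.

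The derivative of $\Theta$ along any of these directions is at most $\delta\,2^{k^{O(1)}}$ in absolute value. For sufficiently small $\delta$, the derivative of the fraction therefore has the same sign as that of its numerator. Hence $\lambda^i$ has exactly one ascending edge, and this edge ends at $\lambda^{i+1}$.

Together with the first two edges, we obtain a forced path with $2+(T-1)=2^k$ edges. $\square$

## 6 Conclusions

The simplex algorithm for generating Fenchel cuts has been shown to require exponentially many pivots, under every pivot rule, on knapsack constraints that dynamic programming solves in polynomial time. The bound counts only nondegenerate pivots, so it persists even if degeneracy is resolved at no cost. The same instances have polynomial size formulations with additional variables [7], and in those formulations short ascending paths exist by [12]. Eliminating the additional variables can thus change the length of a shortest ascending path from quasipolynomial to exponential.

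The universality theorem bears on Boyd's question about combinatorial separation algorithms. By Corollary 1, any method that solves (G) exactly for small knapsack constraints also computes the optimal value of an arbitrary linear program over a polytope. This does not exclude a combinatorial method, but it shows what such a method would have to accomplish.

Several questions remain. The points $\hat x$ used here have polynomial encoding length but exponentially large denominators, and they lie very close to $P_F$. It would be useful to know what happens when their denominators are also small. Our results concern edge directions only, and Boyd's suggestion of allowing other ascent directions is not covered. Finally, the forced paths restrict only ascending walks. We do not know whether two facets of a knapsack polyhedron, or of any 0/1 polytope, can be exponentially far apart when arbitrary moves between adjacent facets are allowed.
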